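\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\*#1{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf How Slow Can the Dual Timescale Be?\\
The Step-size Limit of Two-timescale EXTRA\\ Is a Grothendieck Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual variable of EXTRA is driven by the difference of two mixing matrices. For convex objectives this difference may be arbitrarily small, whereas the non-convex analysis of Two-timescale EXTRA bounds it from below. We determine how small it can be. As the dual timescale slows, the largest step-size that works for all smooth non-convex problems is given, with asymptotically exact constant, by a Grothendieck-type maximum of a quadratic form. This holds on every network and in every dimension, and the two matrices need not commute. The limit is not a spectral quantity. With $n$ agents it can exceed what eigenvalues certify by a factor of order $\sqrt n$, and it depends on the dimension of the decision variable. In high dimension its leading term is the value of a semidefinite program. For scalar problems it is NP-hard to approximate within any factor below $\sqrt{\pi/2}$.
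\end{abstract}

\section{INTRODUCTION}

Suppose that $n\ge2$ agents on a connected undirected network cooperate to solve
\begin{align}\label{P1}
\min_{x\in\R^p}\Big\{F(x)=\sum_{i=1}^n f_i(x)\Big\},
\end{align}
where $f_i$ is smooth, possibly non-convex, and known only to agent $i$. EXTRA~\cite{shi} addresses \eqref{P1} with two mixing matrices $W$ and $\tilde W$. The matrix $I-\tilde W$ pulls the local estimates together, and $\tilde W-W$ drives a dual variable that removes the remaining bias. Their relative size sets the ratio between the primal and dual timescales.

For convex $l$-smooth objectives the dual variable may be arbitrarily slow. Every step-size below $2\lambda_{\min}(\tilde W)/l$ works, however small $\tilde W-W$ is~\cite{shi}; see~\cite{liyan} for a larger range. For non-convex objectives, Peng, Farokhi and Pu~\cite{peng} introduced Two-timescale EXTRA (TT-EXTRA), with step-size parameters $\beta$ and $\rho$. They proved convergence under an additional spectral condition, equivalent to
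\begin{align}\label{window}
I-\tilde W\preceq(1+1/\rho)(\tilde W-W),\qquad \rho>1 .
\end{align}
This keeps the two matrices within a factor of two of each other. We ask whether a condition of this kind is needed, and where the true boundary lies.

Other non-convex analyses also give sufficient conditions. Hong, Hajinezhad and Zhao~\cite{proxpda} use an augmented Lagrangian as a potential. Alghunaim and Yuan~\cite{suda} obtain refined eigenvalue bounds when all matrices are polynomials in a single mixing matrix. Qin and Pu~\cite{qinpu} give first- and second-order guarantees for EXTRA with a small fixed step-size, and Ou and Lu~\cite{oulu} include EXTRA in a general primal-dual framework. The divergence examples of Hong et al.~\cite{hongdiv} concern local gradients that are not Lipschitz. For strongly convex local objectives, Tian, Chai and Xu~\cite{tian} compute exact worst-case rates of gradient tracking over all graphs with a given spectral bound, and Colla and Hendrickx~\cite{colla} observe numerically that the weights with the best second eigenvalue need not perform best. To our knowledge, no earlier work identifies the slow-dual step-size limit of a given network.

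In this work we identify that limit as $\theta_p^{-1/2}/l$, where $\theta_p$ is the value of a rank-$p$ positive semidefinite Grothendieck problem~\cite{bov} with an added zero-sum constraint. Above this value TT-EXTRA can diverge even when $F$ is strongly convex. Below it, up to an explicit relative error that vanishes as the timescales separate, TT-EXTRA converges on every smooth problem that is bounded below (Theorem~\ref{main}). A complementary bound needs no separation of timescales. It removes \eqref{window} from the result of~\cite{peng} and gives the exact limit for a class of symmetric networks (Theorem~\ref{spec} and Corollary~\ref{exact}). We then show that parameter selection reduces to semidefinite programming in high dimension but is NP-hard in dimension one (Section~\ref{sec:sel}).

\subsection{Notations}
Bold letters denote stacked vectors $\*x=(x_1,\dots,x_n)\in\R^{np}$, and $f(\*x)=\sum_if_i(x_i)$. The Euclidean norm is $|\cdot|$ on $\R^p$ and $\|\cdot\|$ on $\R^{np}$. An $n\times n$ matrix $A$ acts on $\R^{np}$ as $A\otimes I_p$, its pseudoinverse is $A^\dagger$, and $\|\*x\|_A^2=\ip{\*x}{A\*x}$. The matrix $\Pi=I-\*1\*1^T/n$ projects onto $\D=\{\*x:\sum_ix_i=0\}$, and $\bar{\*x}=\*x-\Pi\*x$. We also use the norm $N(\*x)=n^{-1/2}\sum_i|x_i|\le\|\*x\|$.

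\section{The Step-size Limit of TT-EXTRA}

\subsection{Algorithm}
Put
\[
P=\frac\rho\beta(I-\tilde W),\qquad Q=\frac\rho\beta(\tilde W-W).
\]
After its dual variable is divided by $\beta$, TT-EXTRA~\cite{peng} reads
\begin{align}\label{alg}
\*x^{r+1}=\*x^r-\tfrac1\beta\nabla f(\*x^r)-P\*x^r-\*y^r,\qquad
\*y^{r+1}=\*y^r+Q\*x^{r+1},\qquad \*y^0=Q\*x^0 .
\end{align}
The case $\rho=\beta$ is EXTRA with step-size $1/\beta$.

\subsection{Assumptions}
\begin{assumption}\label{A1}
Each $\nabla f_i$ is $l$-Lipschitz, and $F$ is bounded below.
\end{assumption}
\begin{assumption}\label{A2}
The matrices $P$ and $Q$ are symmetric, both have null space $\operatorname{span}\{\*1\}$, and $0\preceq Q\preceq P\preceq I$.
\end{assumption}
Assumption~\ref{A2} is in force throughout. It holds under the original conditions of~\cite{shi}, and it requires neither \eqref{window} nor $PQ=QP$. The sparsity pattern plays no role in the proofs. We write $\delta_P$ and $\delta_Q$ for the smallest positive eigenvalues of $P$ and $Q$.

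For fixed $P$ and $Q$, the iteration depends only on $f/\beta$. The relevant parameter is therefore the normalized step-size $s=l/\beta$.

\begin{defi}
The value $s>0$ is \emph{safe in dimension $p$} if, for all $f_i:\R^p\to\R$ satisfying Assumption~\ref{A1} with $l/\beta=s$ and for all $\*x^0$, the residual
\[
e_r=\|\Pi\*x^r\|^2+\Big|\sum_i\nabla f_i(x_i^r)\Big|^2
\]
tends to zero. The \emph{step-size limit} $s_p^*$ is the supremum of the safe values.
\end{defi}
A safe value remains safe if it is decreased. It also remains safe if $p$ is decreased, since dummy coordinates can be added.

\subsection{Convergence analysis for TT-EXTRA}
The limit is governed by the first of the following quantities. The second measures how well the timescales are separated:
\begin{align}\label{theta}
\theta_p=\theta_p(Q)=\frac1n\max\Big\{\sum_{i,j}Q^\dagger_{ij}\ip{u_i}{u_j}:\ u_i\in\R^p,\ |u_i|\le1,\ \sum_iu_i=0\Big\},
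\qquad \chi_p=\frac1{\theta_p\,\delta_P\sqrt{\delta_Q}} .
\end{align}
Clearly $0<\theta_1\le\theta_2\le\dots\le1/\delta_Q$. Multiplying $Q$ by $\eta$ multiplies $\chi_p$ by $\sqrt\eta$, so $\chi_p\to0$ as the dual update slows.

\begin{thm}\label{main}
For every $n\ge2$ and $p\ge1$,
\[
\frac{1-7\sqrt{\chi_p}}{\sqrt{\theta_p}}\ \le\ s_p^*\ \le\ \frac1{\sqrt{\theta_p}} .
\]
More precisely, the following statements hold.
\begin{itemize}
\item (Convergence) If $s\sqrt{\theta_p}\le1-7\sqrt{\chi_p}$ and Assumption~\ref{A1} holds, then $\sum_re_r<\infty$. In particular, $e_r\le\epsilon$ for some $r=\Oh(1/\epsilon)$.
\item (Divergence) If $s\sqrt{\theta_p}>1$, there are $l$-smooth quadratics with strongly convex sum for which $\limsup_r\|\*x^r\|^{1/r}>1$ for almost every $\*x^0$. There are also non-negative $l$-smooth $f_i$ with strongly convex sum, and an $\*x^0$, for which $e_r\not\to0$.
\end{itemize}
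\end{thm}

The last sentence shows that the bounds are unchanged if every $f_i$ is required to be bounded below, as in~\cite{peng}.

\begin{remark}
Let $\tilde W=W+\eta(I-W)$, with $W$ and $\rho/\beta$ fixed. Condition~\eqref{window} forces $\eta>1/3$. By Theorem~\ref{main}, the true boundary as $\eta\to0$ is
\[
\eta\,\rho\,\beta=\big(1+\Oh(\eta^{1/4})\big)\,l^2\,\theta_p(I-W).
\]
Thus every $\eta\in(0,1/2]$ works with suitable step-sizes. Unlike in the convex case, no fixed step-sizes work for all $\eta$.
\end{remark}

\begin{remark}
The following heuristic explains \eqref{theta} and is not used in the proofs. When the average estimate moves with velocity $v$, the local gradients drift at rates $H_iv$, where $H_i=\nabla^2f_i/\beta$. The dual variable follows this drift only if the agents keep a disagreement $z_i\approx-\sum_jQ^\dagger_{ij}H_jv$. The disagreement feeds back into the average and gives
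\[
\Big(I-\frac1n\sum_{i,j}Q^\dagger_{ij}H_iH_j\Big)v\approx-\frac{\nabla F}{n\beta}.
\]
Descent is lost when the matrix on the left ceases to be positive along a flat direction of $F$. Flatness means $\sum_iH_iv=0$, which is the zero-sum constraint.
\end{remark}

The next result applies whether or not the timescales are separated.

\begin{thm}\label{spec}
Let $\gamma=\min\{\sqrt{\delta_Q},\,\delta_P/\sqrt2,\,1/2\}$. If $s<\gamma$ and Assumption~\ref{A1} holds, then $\sum_re_r<\infty$.
\end{thm}

This covers all parameters admitted in~\cite{peng}, since the conditions there imply $P\preceq I$ and $\delta_Q>8s/3$.

\begin{cor}\label{exact}
Suppose that $\delta_Q\le\min\{\delta_P^2/2,1/4\}$ and that $Q\*u=\delta_Q\*u$ for some $\*u\in\R^{np}$ with all $|u_i|=1$. Then $s_p^*=\theta_p^{-1/2}=\sqrt{\delta_Q}$. Such a $\*u$ exists whenever $Q$ is circulant and $p\ge2$.
\end{cor}
\begin{proof}
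The vector $\*u$ is feasible in \eqref{theta}, so $\theta_p=1/\delta_Q$. Also $\gamma=\sqrt{\delta_Q}$, so the two theorems give matching bounds. For circulant $Q$, take $u_j=(\cos(2\pi jk/n),\sin(2\pi jk/n))$ at a frequency $k$ with eigenvalue $\delta_Q$.
\end{proof}

\section{Proofs of Theorems~\ref{main} and~\ref{spec}}

Along an orbit of \eqref{alg}, define
\[
\*g^r=\tfrac1\beta\nabla f(\*x^r),\quad \*w^r=\*g^{r+1}-\*g^r,\quad
\*v^r=\*x^{r+1}-\*x^r,\quad \*z^r=\Pi\*x^r,\quad \*d^r=\*z^{r+1}-\*z^r .
\]
Smoothness gives $|w_i^r|\le s|v_i^r|$ for each agent. Since $\*y^r\in\D$, averaging \eqref{alg} and differencing it give, for $r\ge0$,
\begin{gather}
\bar{\*v}^r=-\bar{\*g}^r,\qquad \bar{\*w}^r=\bar{\*v}^r-\bar{\*v}^{r+1},\label{mean}\\
(\K\*z)^r:=\*d^{r+1}-\*d^r+P\*d^r+Q\*z^{r+1}=-\Pi\*w^r.\label{dis}
\end{gather}
As $Q$ is invertible on $\D$, these identities show that $\sum_r\|\*v^r\|^2<\infty$ implies $\sum_re_r<\infty$. Conversely, $e_r\to0$ implies $\*v^r\to0$. The symbol of $\K$ is
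\[
K(\zeta)=(\zeta-1)^2I+(\zeta-1)P+\zeta Q .
\]

\subsection{Key lemmas}
The five lemmas below are proved in the appendix.

\begin{lemma}\label{symbol}
Let $\xi$ be a unit vector in the complexification of $\D$.
\begin{itemize}
\item[(a)] If $0\le h<1/2$ and $K(\zeta)\xi+h(\zeta-1)\xi=0$, then $|\zeta|<1$.
\item[(b)] If $|\zeta|=1$ and $\sigma=|\zeta-1|^2$, then
\[
\|K(\zeta)\xi\|^2\ge\frac{\delta_P^2\,\sigma}4,\qquad
\|K(\zeta)\xi\|^2\ge\gamma^2\Big[\Big(1-\frac\sigma4\Big)\xi^*Q\xi+\frac{\sigma^2}4\Big].
\]
\end{itemize}
\end{lemma}

The quantity $\theta_p$ enters the convergence proof through geometric medians. It enters the divergence proof through a completion of Hessians.

\begin{lemma}\label{median}
Let $\*z\in\D$, let $\mu\in\R^p$ minimize $\sum_i|z_i-\mu|$, and put $\boldsymbol\mu=\*1\otimes\mu$. Then
\[
\|\boldsymbol\mu\|\le N(\*z-\boldsymbol\mu)\le\min\{\|\*z\|,\ \sqrt{\theta_p}\,\|\*z\|_Q\}.
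\]
\end{lemma}

\begin{lemma}\label{hess}
Let $\*u$ be feasible in \eqref{theta} and let $e\in\R^p$ be a unit vector. There are symmetric $p\times p$ matrices $H_i$ with $\|H_i\|\le1$, $H_ie=u_i$ and $\sum_iH_i\succeq0$.
\end{lemma}

To apply Parseval's identity to a finite part of an orbit, fix a horizon $T\ge1$ and $h\in[0,1/2)$. The \emph{$h$-continuation} is the sequence $(\*z^r)_{r\in\mathbb Z}$ that vanishes for $r<0$, agrees with the orbit for $0\le r\le T+1$, and satisfies
\[
(\K\*z)^r=-h\*d^r\qquad(r\ge T).
\]
Here $\*d^r=\*z^{r+1}-\*z^r$ for all $r\in\mathbb Z$. The continuation decays geometrically by Lemma~\ref{symbol}(a), and it satisfies \eqref{dis} for $0\le r<T$. Among negative $r$, the vector $(\K\*z)^r$ can be nonzero only for $r=-2,-1$, and it does not depend on $T$.

In the convergence proofs, $\Oh(\cdot)$ hides constants that may depend on the problem, the parameters and $\*x^0$, but not on $T$. For the $0$-continuation put
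\begin{gather*}
X^2=\sum_{r\in\mathbb Z}\|\*z^r\|_Q^2,\qquad Y^2=\sum_{r\in\mathbb Z}\|\*z^r\|^2,\qquad Z^2=\sum_{r\in\mathbb Z}\|\*d^r\|^2,\\
V^2=\sum_{r=0}^{T-1}\|\*v^r\|^2,\qquad B=-\sum_{r=0}^{T-1}\ip{\*w^r}{\*z^{r+1}} .
\end{gather*}

\begin{lemma}\label{energy}
Under Assumption~\ref{A1}, we have $Z\le2sV/\delta_P+\Oh(1)$, $\sup_r\|\*z^r\|^2\le ZY$, and
\[
\max\{V^2,X^2\}\le B+Z^2+\tfrac s2(V^2+ZY)+\Oh(1).
\]
\end{lemma}

\begin{lemma}\label{work}
Under Assumption~\ref{A1}, if $s\le1$, then for every fixed integer $\tau\ge1$,
\[
B\le s\sqrt{\theta_p}\,VX+\frac{s(\tau-1)}2VZ+\frac{2VY}\tau+2sZY+\big(\sqrt{3s}\,V+\Oh(1)\big)\sqrt{ZY}+\Oh(1).
\]
\end{lemma}

Lemma~\ref{work} is the central estimate. For non-convex $F$ the increments $w_i^r$ need not sum to zero, so they do not satisfy the constraint in \eqref{theta}. By \eqref{mean}, however, their mean is a difference in time. It therefore contributes little when paired with a median that has been averaged over $\tau$ iterations.

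\subsection{Proof of Theorem~\ref{main}}
Write $\theta=\theta_p$ and $\chi=\chi_p$.

\paragraph{Convergence.}
The hypothesis forces $\sqrt\chi<1/7$. Since $s^2\le1/\theta$ and $\theta\delta_Q\le1$, we have
\[
s\le\frac s{\delta_P}\le\chi,\qquad \frac{s^2}{\delta_P}\le\chi\sqrt{\delta_Q}.
\]
Let $R=\max\{1,V,X\}$. Then $Y\le R/\sqrt{\delta_Q}$, and Lemma~\ref{energy} gives
\[
Z^2\le4\chi^2R^2+\Oh(R),\qquad sZY\le2\chi R^2+\Oh(R).
\]
Choose $\tau=\lceil(\chi\delta_Q)^{-1/2}\rceil$. Up to $\Oh(R)$, the first five terms in Lemma~\ref{work} are at most $R^2$ times
\[
s\sqrt\theta,\qquad\sqrt\chi,\qquad2\sqrt\chi,\qquad4\chi,\qquad\sqrt{6\chi},
\]
respectively. Substitution into Lemma~\ref{energy} yields
\[
R^2\le\Big(s\sqrt\theta+(3+\sqrt6)\sqrt\chi+\tfrac{11}2\chi+4\chi^2\Big)R^2+\Oh(R)
\le\Big(1-\tfrac12\sqrt\chi\Big)R^2+\Oh(R),
\]
where we used $3+\sqrt6+11/14+4/343<13/2$. Hence $R$ is bounded independently of $T$, and $\sum_r\|\*v^r\|^2<\infty$.

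\paragraph{Divergence.}
Choose $0<s'<s$ with $s'^2\theta>1$. Let $\*u$ attain \eqref{theta}, and take $e$ and $H_i$ from Lemma~\ref{hess}. For $t\in[0,1]$ and $0<\kappa<\min\{s-s',1/2\}$, put
\[
\*H_t=ts'\operatorname{diag}(H_1,\dots,H_n)+\kappa I,\qquad f(\*x)=\tfrac\beta2\ip{\*x}{\*H_t\*x}.
\]
The components of $f$ are $l$-smooth, and their sum is strongly convex. Iteration \eqref{alg} is a linear map $A_t$ on $\R^{np}\times\D$. Eliminating $\*y$ shows that $\zeta\ne1$ is an eigenvalue of $A_t$ exactly when $K(\zeta)+(\zeta-1)\*H_t$ is singular. The number $1$ is never an eigenvalue. Indeed, a fixed point has $\*x=\*1\otimes x$ with $\nabla F(x)=0$, so $\*x=\*y=0$.

For $t=1$ and $\zeta=1+\omega>1$, division of that matrix by $\omega$ gives the symmetric matrix
\[
M(\omega)=\omega I+P+\*H_1+(1+1/\omega)Q .
\]
Test it on $\xi=\*1\otimes e-\omega s'Q^\dagger\*u$. Since $H_ie=u_i$ and $\sum_iu_i=0$,
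\[
\ip\xi{M(\omega)\xi}=\omega n(1-s'^2\theta)+\Oh(\omega^2)+\kappa\|\xi\|^2\qquad(\omega\downarrow0).
\]
Fix $\omega$, and then $\kappa$, so small that this is negative. Since $M(\omega)\succ0$ for large $\omega$, the matrix $M(\omega_*)$ is singular for some $\omega_*>0$.

Put $\zeta_*=1+\omega_*$. If $\limsup_r\|\*x^r\|^{1/r}<\zeta_*$, we may multiply \eqref{alg} by $\zeta_*^{-r}$ and sum. Using $\*y^r=Q\sum_{j=0}^r\*x^j$, we obtain
\[
M(\omega_*)\sum_{r\ge0}\zeta_*^{-r}\*x^r=\zeta_*\*x^0 .
\]
This confines $\*x^0$ to a proper subspace and proves the first assertion.

For the second assertion, note that $A_1$ has spectral radius greater than one. The map $A_0$ multiplies the average by $1-\kappa$, and its other eigenvalues lie in the open unit disc by Lemma~\ref{symbol}(a). By continuity, some $A_t$ has an eigenvalue $\zeta\ne1$ with $|\zeta|=1$. Its eigenvector $(\*x,\*y)$ has $\*x\ne0$, so we may scale it to have $\operatorname{Re}((\zeta-1)\*x)\ne0$. The orbit $(\*x^r,\*y^r)=\operatorname{Re}(\zeta^r(\*x,\*y))$ is bounded. Since $\zeta^r$ returns arbitrarily close to $1$, we have $\*v^r\not\to0$.

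Let $\*c=\*y^0-Q\*x^0\in\D$. Add $\beta\ip{\*c}{\*x}$ to $f$ and subtract $\*c$ from every $\*y^r$. This preserves $F$ and $(\*x^r)$, and it enforces the initialization in \eqref{alg}.

Finally, diagonalize the $i$th block of $\*H_t$ in an orthonormal basis. For each basis vector $q$, with eigenvalue $h\in[-s,s]$, add to $f_i$ the convex function
\[
\tfrac\beta2(s-h)\big(|\ip qx|-R_0\big)_+^2,\qquad R_0>\sup_r\|\*x^r\| .
\]
The orbit is unchanged, each $f_i$ is still $l$-smooth, and $F$ is still strongly convex. Each $f_i$ is now coercive, so adding a constant makes it non-negative. \qed

\subsection{Proof of Theorem~\ref{spec}}
We combine the augmented Lagrangian of~\cite{proxpda,peng} with a frequency-domain estimate in the spirit of integral quadratic constraints~\cite{lrp}. Let
\[
\mathcal L_r=\tfrac1\beta f(\*x^r)+\ip{\*y^r}{\*z^r}+\tfrac12\|\*z^r\|_P^2,\qquad
\Lambda=\max\{\gamma^{-2},(4s)^{-1}\}.
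\]
Then $\Lambda\ge4$ and $\Lambda s^2<1$.

The function $\frac s2\|\cdot\|^2-f/\beta$ is convex and $2s$-smooth. Its value at $\*x^{r+1}$ therefore exceeds its linearization at $\*x^r$ by at least $\|s\*v^r-\*w^r\|^2/(4s)$. This is the interpolation inequality of~\cite{thg}:
\[
\tfrac1\beta\big(f(\*x^{r+1})-f(\*x^r)\big)\le\ip{\*g^r}{\*v^r}+\tfrac12\ip{\*w^r}{\*v^r}+\tfrac1{4s}\big(s^2\|\*v^r\|^2-\|\*w^r\|^2\big).
\]
The last bracket is non-negative, so $1/(4s)$ may be replaced by $\Lambda$. We also have $P\*z^r+\*y^r=-\*v^r-\*g^r$, and \eqref{mean} gives $2\ip{\bar{\*w}^r}{\bar{\*v}^r}=\|\bar{\*v}^r\|^2-\|\bar{\*v}^{r+1}\|^2+\|\bar{\*w}^r\|^2$. Hence
\begin{align}\label{desc}
\mathcal L_{r+1}-\mathcal L_r\le-(1-\Lambda s^2)\|\*v^r\|^2+S_r+\tfrac14\big(\|\bar{\*v}^r\|^2-\|\bar{\*v}^{r+1}\|^2\big),
\end{align}
where
\[
S_r=\|\*z^{r+1}\|_Q^2+\tfrac12\|\*d^r\|_P^2-\tfrac12\ip{(\K\*z)^r}{\*d^r}-\Lambda\|(\K\*z)^r\|^2 .
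\]

Now evaluate $S_r$ on the $s$-continuation. The symbol of this quadratic form is
\[
(1-\sigma/4)\,\xi^*Q\xi+\tfrac14\sigma^2\|\xi\|^2-\Lambda\|K(\zeta)\xi\|^2 ,
\]
which is non-positive by Lemma~\ref{symbol}(b). By Parseval's identity, $\sum_{r\in\mathbb Z}S_r\le0$.

Let $J_r=\ip{\*d^r}{\*z^r}+\frac12\|\*z^r\|_{P+sI}^2$. For $r\ge T$, pairing $(\K\*z)^r=-s\*d^r$ with $\*z^{r+1}$ gives
\[
J_r-J_{r+1}=\|\*z^{r+1}\|_Q^2+\tfrac12\|\*d^r\|_{P+sI}^2-\|\*d^r\|^2\le S_r .
\]
Thus $\sum_{r\ge T}S_r\ge J_T$, and so $\sum_{r=0}^{T-1}S_r\le-J_T+\Oh(1)$. On the other hand, the descent lemma between $\*x^T$ and $\bar{\*x}^T$ gives
\[
\mathcal L_T=\tfrac1\beta f(\*x^T)-\ip{\*g^T}{\*z^T}-\ip{\*d^T}{\*z^T}-\tfrac12\|\*z^T\|_P^2\ \ge\ \tfrac1\beta\inf F-J_T .
\]
When \eqref{desc} is summed over $0\le r<T$, the terms $J_T$ cancel. We obtain $(1-\Lambda s^2)\sum_{r=0}^{T-1}\|\*v^r\|^2\le\Oh(1)$. \qed

\section{Parameter Selection}\label{sec:sel}

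In this section we ask whether the limit can be computed. For $p\ge n$, passing to Gram matrices shows that $\theta_p$ equals
\begin{align}\label{sdp}
\theta_\infty=\frac1n\max\{\operatorname{tr}(Q^\dagger G):\ G\succeq0,\ G\*1=0,\ G_{ii}\le1\text{ for all }i\}.
\end{align}
Let $\chi_\infty$ be the corresponding value of $\chi_p$. Algorithm~\ref{sel} is an off-line procedure based on this semidefinite program. Like the procedure in~\cite{peng}, it uses global knowledge of the network.

\begin{algorithm}[h]
\caption{Parameter Selection}\label{sel}
\begin{algorithmic}[1]
\State Input: $l$, $W$, $\tilde W$ and a ratio $\rho/\beta$ satisfying Assumption~\ref{A2}
\State Compute $\delta_P$ and $\delta_Q$, and solve \eqref{sdp}
\State Set $\underline s=\max\{\gamma,\ (1-7\sqrt{\chi_\infty})/\sqrt{\theta_\infty}\}$
\State Output: any $\beta>l/\underline s$, with $\rho$ given by the chosen ratio
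\end{algorithmic}
\end{algorithm}

\begin{prop}\label{approx}
The output of Algorithm~\ref{sel} is safe in every dimension. Moreover, $\underline s\ge(1-7\sqrt{\chi_\infty})\,s_p^*$ for $p\ge n$, and $\underline s\ge(1-7\sqrt{\chi_\infty})\,s_p^*/\sqrt{2\pi}$ for every $p$.
\end{prop}
\begin{proof}
Safety follows from Theorems~\ref{main} and~\ref{spec} in dimension $\max\{p,n\}$. By the upper bound in Theorem~\ref{main}, it remains to show that $\theta_\infty\le2\pi\theta_1$. We use the classical method of Gaussian projection~\cite{nesterov,alonnaor}.

Let $\*u$ attain $\theta_n=\theta_\infty$ and put $\*z=Q^\dagger\*u$. Then $n\theta_\infty=\|\*z\|_Q^2=\ip{\*u}{\*z}\le\sqrt n\,N(\*z)$. For a standard Gaussian vector $g$, let $z_i'=\ip{z_i}g$. Lemma~\ref{median} in dimension one and the triangle inequality give $N(\*z')\le2\sqrt{\theta_1}\|\*z'\|_Q$. Taking expectations yields $\sqrt{2/\pi}\,N(\*z)\le2\sqrt{\theta_1}\|\*z\|_Q$, which proves the claim.
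\end{proof}

In dimension one the problem is combinatorial. For even $n$, the maximum in \eqref{theta} is attained at a balanced sign vector, since these are the vertices of the feasible set. Therefore
\[
n\theta_1=2\max_{|S|=n/2}\ \sum_{i\in S,\,j\notin S}\Omega_{ij}-\sum_{i<j}\Omega_{ij},\qquad
\Omega_{ij}=Q^\dagger_{ii}+Q^\dagger_{jj}-2Q^\dagger_{ij}.
\]
When $Q$ is a graph Laplacian, this is a maximum bisection problem weighted by effective resistances. The next theorem shows that a constant loss, as in Proposition~\ref{approx}, cannot be avoided.

\begin{thm}\label{hard}
Fix $1\le c<\sqrt{\pi/2}$. Consider $\rho=\beta$ and rational, entrywise positive, doubly stochastic matrices $W,\tilde W$ satisfying Assumption~\ref{A2}.
\begin{itemize}
\item (Hardness) It is NP-hard to compute a number in $[s_1^*/c,\ s_1^*]$.
\item (Dimension gap) There are such matrices with $s_1^*>c\,s_p^*$ for all $p\ge n$.
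\end{itemize}
\end{thm}
\begin{proof}
For a rational positive semidefinite $m\times m$ matrix $A$, let
\[
G_p(A)=\max\Big\{\sum_{i,j}A_{ij}\ip{u_i}{u_j}:\ u_i\in\R^p,\ |u_i|\le1\Big\}.
\]
By convexity, the maximum is attained at unit vectors. We use two known facts, valid for every constant $1\le c'<\pi/2$. First, it is NP-hard to approximate $G_1(A)$ within the factor $c'$, by Bri\"et, Regev and Saket~\cite{brs}. Second, some $A$ has $G_m(A)>c'G_1(A)$; this is due to Grothendieck, see~\cite{alonnaor}.

Normalize $\operatorname{tr}A=1$. Random signs show that $G_p(A)\ge1$. Let $n=2m$, fix a rational $\kappa\in(0,1/50)$, and set
\[
C=\begin{pmatrix}A&-A\\-A&A\end{pmatrix}+\frac\kappa n\Pi,\qquad
Q=\frac{\kappa^2}{n^2}C^\dagger,\qquad P=\frac12\Pi,\qquad \tilde W=I-P,\qquad W=\tilde W-Q .
\]
These matrices are computable in polynomial time. We have $C\*1=0$, and the other eigenvalues of $C$ lie in $[\kappa/n,3]$. Hence $\delta_Q\ge\kappa^2/(3n^2)$ and $\|Q\|\le\kappa/n$, so Assumption~\ref{A2} holds. Every entry of $\tilde W$ is at least $1/(2n)$, so $W$ is positive as well.

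Split a feasible vector in \eqref{theta} into halves, $\*u=(\*u',\*u'')$. Then
\[
\|\*u\|_C^2=\|\*u'-\*u''\|_A^2+\tfrac\kappa n\|\*u\|^2\le4G_p(A)+\kappa .
\]
Equality holds when $\*u'=-\*u''$ consists of unit vectors attaining $G_p(A)$. Thus $\theta_p=n(4G_p(A)+\kappa)/\kappa^2$ and $\chi_p\le\kappa$. Theorem~\ref{main} now gives
\[
1-7\sqrt\kappa\ \le\ \frac{s_p^*}\kappa\sqrt{n\,(4G_p(A)+\kappa)}\ \le\ 1 .
\]
So $\kappa^2/(4n(s_p^*)^2)$ equals $G_p(A)$ up to a factor that tends to one as $\kappa\to0$, uniformly in $A$ and $p$. Choose $c^2<c'<\pi/2$ and then a sufficiently small constant $\kappa$. The two assertions follow from the two facts.
\end{proof}

\section{Examples}

In the following examples $Q=\eta L$, where $L$ is the Laplacian of the network, $P$ is fixed, and $\eta\to0$. Theorem~\ref{main} gives $s_p^*\sim\sqrt{\eta/\theta_p(L)}$.

\paragraph{Three agents.}
On the triangle, $L=3\Pi$. For $p=1$ the vertices of the feasible set are the permutations of $(1,0,-1)$, so $\theta_1(L)=2/9$. For $p\ge2$, three unit vectors can sum to zero, so $\theta_p(L)=1/3$. Hence $s_1^*/s_2^*\to\sqrt{3/2}$. A step-size that is safe for all scalar problems can therefore fail in the plane.

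\paragraph{A ring.}
Let $n$ be even. For $p\ge2$ we have $\theta_p(L)=1/(4\sin^2(\pi/n))\sim n^2/(4\pi^2)$, and Corollary~\ref{exact} gives the limit exactly for small $\eta$.

For $p=1$, let $U_k$ be the partial sums of a balanced sign vector $\*u$. Thomson's principle gives $\|\*u\|^2_{L^\dagger}=\min_c\sum_k(U_k-c)^2$. Take $c$ to be a median attained by the closed walk $(U_k)$. The walk visits each level strictly between its extremes at least twice. So for $j\ge1$, at most $2(n/2-2j+2)_+$ indices have $|U_k-c|\ge j$. Summing with weights $2j-1$ bounds the energy by $n^3/48+\Oh(n^2)$. Splitting the ring into two arcs of equal length attains this to leading order. Thus $\theta_1(L)\sim n^2/48$, and on long rings scalar problems tolerate steps larger by the factor $\sqrt{12}/\pi$.

\paragraph{One poorly connected agent.}
Attach one agent by a single edge to a clique of $n-1$ agents, with $n\ge4$ even. The positive eigenvalues of $L$ are $1$ (simple), $n-1$ and $n$. The unit eigenvector for the eigenvalue $1$ is proportional to $(n-2,0,-1,\dots,-1)$, so its $\ell_1$ norm is below $2$. Hence $n\theta_p(L)\le4+n/(n-1)\le6$, and
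\[
s_p^*\ge(1-o(1))\sqrt{n/6}\,\sqrt{\delta_Q}\qquad\text{for every }p .
\]
No criterion based only on eigenvalues can certify more than $\sqrt{\delta_Q}$. To see this, conjugate $P$ and $Q$ by an orthogonal matrix that fixes $\*1$ and sends this eigenvector to a normalized balanced sign vector. The new pair is admissible on the complete graph and has the same spectral data, but it has $\theta_p=1/\delta_Q$.

\section{CONCLUSIONS}

For non-convex objectives, the dual update of TT-EXTRA cannot be arbitrarily slow at a fixed step-size. When the timescales are separated, the boundary is $l^2\theta_p(Q)=\beta^2$ to leading order. It depends on the eigenvectors of the mixing matrices and on the dimension, and it is NP-hard to approximate closely for scalar problems. Two questions remain open. We do not determine $s_p^*$ when $\chi_p$ is large and Corollary~\ref{exact} does not apply. We also locate the supremum of $\sqrt{\theta_\infty/\theta_1}$ only between $\sqrt{\pi/2}$ and $\sqrt{2\pi}$.

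\appendix
\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{symbol}}
Put $a=\xi^*P\xi$ and $b=\xi^*Q\xi$. Then $\delta_Q\le b\le a\le1$ and $a\ge\delta_P$.

(a) Let $a'=a+h\in(0,3/2)$. Multiplying by $\xi^*$ shows that $\zeta$ is a root of
\[
\zeta^2-(2-a'-b)\zeta+1-a'.
\]
The constant term has modulus below one. The values at $1$ and $-1$ are $b>0$ and $4-2a'-b>0$. Hence both roots lie in the open unit disc.

(b) Since $\bar\zeta\,\xi^*K(\zeta)\xi=b-\sigma+(1-\bar\zeta)a$, we have
\[
\|K(\zeta)\xi\|^2\ge|\xi^*K(\zeta)\xi|^2=\big(b-\sigma(1-a/2)\big)^2+\sigma(1-\sigma/4)a^2=:\Phi .
\]
If $\sigma\le2$, the last term is at least $\sigma a^2/2$. If $2\le\sigma\le4$, then $\sigma(1-a/2)-b\ge a(\sigma/2-1)\ge0$, and so $\Phi\ge a^2\ge\sigma a^2/4$. This proves the first inequality.

For the second, put $t=\sigma/4$, $c=2-a-b/2\ge1/2$ and $\nu=\gamma^2\max\{1/b,1/c^2\}\le1$. Then $\Phi=(b(1-t)-2ct)^2+4t(1-t)a^2$, and
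\begin{align*}
\Phi-\gamma^2\big[(1-t)b+4t^2\big]
&=b(b-\gamma^2)(1-t)^2+4(c^2-\gamma^2)t^2+(4a^2-4bc-\gamma^2b)\,t(1-t)\\
&\ge\big(4(1-\nu)bc+4a^2-4bc-\gamma^2b\big)\,t(1-t)\\
&=4\big(a^2-\gamma^2(\max\{c,b/c\}+b/4)\big)\,t(1-t),
\end{align*}
by the arithmetic--geometric mean inequality. Now $c+b/4\le2$ and $\gamma^2\le a^2/2$. Also $b/c+b/4\le9a/4$ and $\gamma^2\le a/(2\sqrt2)$. In both cases the last expression is non-negative. \qed

\subsection{Proof of Lemma~\ref{median}}
Since $\sum_iz_i=0$, we have $n|\mu|=|\sum_i(z_i-\mu)|\le\sum_i|z_i-\mu|$, which is the first inequality. Minimality of $\mu$ gives $N(\*z-\boldsymbol\mu)\le N(\*z)\le\|\*z\|$.

The optimality condition for $\mu$ provides subgradients $u_i$ with $|u_i|\le1$, $\ip{u_i}{z_i-\mu}=|z_i-\mu|$ and $\sum_iu_i=0$. Therefore
\[
\sum_i|z_i-\mu|=\ip{\*u}{\*z}\le\|\*u\|_{Q^\dagger}\|\*z\|_Q\le\sqrt{n\theta_p}\,\|\*z\|_Q ,
\]
which is the remaining bound. \qed

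\subsection{Proof of Lemma~\ref{hess}}
Let $a_i=\ip e{u_i}$. If $a_i=1$, then $u_i=e$ and we take $H_i=I$. Otherwise take
\[
H_i=I-\frac{(e-u_i)(e-u_i)^T}{1-a_i}.
\]
Then $H_ie=u_i$. Since $|e-u_i|^2\le2(1-a_i)$, the eigenvalues of $H_i$ lie in $[-1,1]$.

For a unit vector $q\perp e$ we have $\ip q{u_i}^2\le1-a_i^2$, so $\ip q{H_iq}\ge-a_i$. As $\sum_ia_i=0$, the symmetric matrix $\sum_iH_i$ is positive semidefinite on $e^\perp$. It also annihilates $e$, so it is positive semidefinite. \qed

\subsection{Proof of Lemma~\ref{energy}}
By \eqref{dis}, the $\ell_2(\mathbb Z)$ norm of $\K\*z$ is at most $sV+\Oh(1)$. Parseval's identity and the first inequality of Lemma~\ref{symbol}(b) give $Z\le2sV/\delta_P+\Oh(1)$. Since $\*z^r\to0$ as $r\to\pm\infty$,
\[
2\sup_r\|\*z^r\|^2\le\sum_{r\in\mathbb Z}\big|\ip{\*d^r}{\*z^r+\*z^{r+1}}\big|\le2ZY .
\]
Summation by parts gives
\[
B+\Oh(1)=\sum_{r\in\mathbb Z}\ip{(\K\*z)^r}{\*z^{r+1}}=X^2-Z^2+\tfrac12\sum_{r\in\mathbb Z}\|\*d^r\|_P^2 ,
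\]
so $X^2\le B+Z^2+\Oh(1)$.

To bound $V$, let $E_r=f(\*x^r)/\beta-\ip{\*g^r}{\*z^r}$. The descent lemma and \eqref{mean} give
\begin{align*}
E_{r+1}-E_r&\le\ip{\*g^r}{\*v^r-\*d^r}+\tfrac s2\|\*v^r\|^2-\ip{\*w^r}{\*z^{r+1}}\\
&=-\|\bar{\*v}^r\|^2+\tfrac s2\|\*v^r\|^2-\ip{\*w^r}{\*z^{r+1}} .
\end{align*}
The descent lemma between $\*x^T$ and $\bar{\*x}^T$ gives $E_T\ge\inf F/\beta-\frac s2\|\*z^T\|^2$. Sum over $0\le r<T$ and use $\|\*v^r\|^2=\|\bar{\*v}^r\|^2+\|\*d^r\|^2$. This yields $V^2\le B+Z^2+\frac s2(V^2+ZY)+\Oh(1)$. \qed

\subsection{Proof of Lemma~\ref{work}}
Let $\boldsymbol\mu^r$ be a stacked median of $\*z^r$, as in Lemma~\ref{median}, and put
\[
\*m^r=\frac1\tau\sum_{j=0}^{\tau-1}\boldsymbol\mu^{r-j}.
\]
Write $[\,\cdot\,]_2$ for the $\ell_2(\mathbb Z)$ norm of a scalar sequence. By Lemma~\ref{median},
\[
N(\*z^r-\*m^r)\le\frac1\tau\sum_{j=0}^{\tau-1}\Big(\sqrt{\theta_p}\,\|\*z^{r-j}\|_Q+\|\*z^r-\*z^{r-j}\|\Big).
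\]
Since $[\|\*z^r-\*z^{r-j}\|]_2\le jZ$, Minkowski's inequality gives
\begin{align}\label{m1}
[N(\*z^r-\*m^r)]_2\le\sqrt{\theta_p}\,X+\tfrac{\tau-1}2Z .
\end{align}
We also have $\|\boldsymbol\mu^r\|\le\|\*z^r\|$ and $\*m^{r+1}-\*m^r=(\boldsymbol\mu^{r+1}-\boldsymbol\mu^{r+1-\tau})/\tau$. Together with Lemma~\ref{energy}, these give
\begin{align}\label{m2}
[\|\*z^r-\*m^r\|]_2\le2Y,\qquad[\|\*m^{r+1}-\*m^r\|]_2\le\frac{2Y}\tau,\qquad\|\*m^T\|\le\sqrt{ZY}.
\end{align}
Split $B=B_1+B_2$, where
\[
B_1=-\sum_{r=0}^{T-1}\ip{\*w^r}{\*z^{r+1}-\*m^{r+1}},\qquad B_2=-\sum_{r=0}^{T-1}\ip{\*w^r}{\*m^{r+1}}.
\]

For each agent, $|w_i^r|\le s(n^{-1/2}\|\bar{\*v}^r\|+|d_i^r|)$. Hence every $\*a\in\R^{np}$ satisfies
\[
|\ip{\*w^r}{\*a}|\le s\|\bar{\*v}^r\|\,N(\*a)+s\|\*d^r\|\,\|\*a\|.
\]
By \eqref{m1}, \eqref{m2} and the Cauchy--Schwarz inequality,
\[
B_1\le sV\Big(\sqrt{\theta_p}\,X+\tfrac{\tau-1}2Z\Big)+2sZY .
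\]

All blocks of $\*m^{r+1}$ are equal, so only $\bar{\*w}^r$ contributes to $B_2$. By \eqref{mean}, summation by parts and \eqref{m2},
\begin{align*}
B_2&=\ip{\bar{\*v}^T}{\*m^T}-\ip{\bar{\*v}^0}{\*m^0}-\sum_{r=0}^{T-1}\ip{\bar{\*v}^r}{\*m^{r+1}-\*m^r}\\
&\le\|\bar{\*v}^T\|\sqrt{ZY}+\frac{2VY}\tau+\Oh(1).
\end{align*}
Finally, \eqref{mean} gives $\|\bar{\*v}^{r+1}\|\le\|\bar{\*v}^r\|+s\|\*v^r\|$. Since $s\le1$, it follows that $\|\bar{\*v}^{r+1}\|^2\le\|\bar{\*v}^r\|^2+3s\|\*v^r\|^2$, and so $\|\bar{\*v}^T\|\le\sqrt{3s}\,V+\Oh(1)$. Adding the bounds on $B_1$ and $B_2$ proves the lemma. \qed

\end{document}
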